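\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\B}{\bs{B}}
\newcommand{\Om}{\bs{\Omega}}
\newcommand{\uu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\ee}{\bs{e}}
\newcommand{\xx}{\bs{x}}
\newcommand{\yy}{\bs{y}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\nO}[1]{\|#1\|_{\Om}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Exact outlier thresholds and collapse of the residual graph in robust multivariate regression under horseshoe-type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate $t_\nu$ errors, with horseshoe+ priors on the coefficients and on the precision matrix, have been proposed for estimating a sparse regression and a sparse residual graph in the presence of outliers. We determine how far this protection extends. Let $m$ of $n\ge3$ response vectors in $\mathbb R^q$, $q\ge2$, move to infinity together along a direction with $s$ nonzero coordinates, the other data being fixed. Assume a rank condition on the design or a moment condition on the coefficient prior. Then the posterior has a limit on the positive-definite cone if and only if
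\[
m(\nu+q)<n+1+\min(2s,q).
\]
This closes the gap between the known bounds $n+2$ and $n+q+1$. If $2s<q$ and the threshold is strictly exceeded, the half-Cauchy global scale collapses. The precision matrix then converges in law to a matrix whose graph is a random spanning tree on the $s$ contaminated responses, and every other edge disappears, whatever the clean data. One outlying cell suffices when $q\ge3$ and either $\nu+q>n+3$ or the errors are Gaussian. For one such cell, under the rank condition, the posterior mean of the coefficients grows at most logarithmically, and we construct data for which it diverges. Changing one shape parameter of the hyperprior raises the threshold to $n+q+1$ in every direction.
\end{abstract}

\section{Introduction}

Consider $n$ observations on $q$ responses and $p$ predictors, linked by
\begin{equation}\label{eq:model}
\yy_i=\B^\top\xx_i+\ee_i,\qquad i=1,\dots,n,
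\end{equation}
where the errors are independent with precision matrix $\Om$. The nonzero off-diagonal entries of $\Om$ form the residual graph. \citet{A26} gives the errors a multivariate $t_\nu$ law and places horseshoe+ priors on both $\B$ and $\Om$. Theorem~4 of that paper asserts that the posterior mean of $\B$ has a finite limit as one response vector moves to infinity, with no restriction on $\nu$ or $q$. It also asserts that the mean diverges linearly under Gaussian errors. We ask for which dimensions, and for how many outliers, such protection is available, and what replaces it when it fails.

Two lines of work bear on the question. For M-estimators of scatter, the breakdown point is at most of order $1/q$ \citep{M76}, and for the $t$ likelihood it is $1/(\nu+q)$ \citep{DT05}. In Bayesian regression with one response, \citet{GDB20} prove complete rejection of outliers under log-regularly varying errors, \citet{GH23} prove partial rejection under $t$ errors, and \citet{HIS23} show that the prior on the error scale matters. For several responses, \citet{OH23} observe that the $t$ graphical model does not reject outliers completely. \citet{FD11} and \citet{HIS25} deal with outlying cells by giving each coordinate its own scale.

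The strongest results we know for model \eqref{eq:model} are those of \citet{AS26}, a substantially revised version of \citet{A26} in which the coefficient prior has Gaussian tails. Their Theorem~3 gives the limit of the posterior under $m$ outliers when $m(\nu+q)<n+2$. Their Proposition~8 shows that outliers with a common direction make $\Om$ singular when $m(\nu+q)>n+q+1$. They leave the gap open, together with a similar gap for a model with a separate outlier component. The gap contains at most one value of $m$. For a single outlier and $\nu\le n+1$, however, it covers every $q\ge n+2-\nu$, which is the whole high-dimensional regime.

\paragraph{Contributions.}
The answer depends on the sparsity of the outlying direction and on the hyperprior of the global scale. All limits below keep the clean data fixed, and assume $n\ge3$, $q\ge2$ and the rank or moment condition (A4) of Section~\ref{sec:theory}.
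\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For a common direction with $s$ nonzero coordinates, the exact threshold for $m(\nu+q)$ is $n+1+\min(2s,q)$. The worst case over all configurations is $n+3$ (Theorem~\ref{thm:threshold}). The theorem also covers other polynomial-tailed errors and other hyperpriors.
\item Strictly above the threshold, and for $2s<q$, the limiting graph is a spanning tree on the contaminated responses. All edges among the uncontaminated responses are lost (Theorem~\ref{thm:tree}).
\item The bounded-sensitivity statement of \citet{A26} holds under the rank condition when $\nu+q<n+3$. It has counterexamples whenever $q\ge3$ and $\nu+q>n+3$. For one outlying cell and $q\ge3$, the growth is at most logarithmic, even under Gaussian errors (Theorem~\ref{thm:mean}).
\item The same exponent closes the gap for the model with a separate outlier component (Theorem~\ref{thm:decoupled}).
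\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:model} set out the notation and the model. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} evaluates them in three examples, and Section~\ref{sec:discussion} discusses a remedy and the remaining cases. The proofs are in the appendix.

\section{Preliminaries and notation}\label{sec:prelim}

For $\Om\succ0$ put $\nO{\vv}=(\vv^\top\Om\vv)^{1/2}$ and $W=1+\tr\Om$. The coordinate vectors are $\bs\iota_k$, the number of nonzero coordinates of $\uu$ is $\|\uu\|_0$, and $\vv_{-1}$ is $\vv$ without its first coordinate. An unordered pair of distinct indices is written $kl$, and $x\wedge y=\min(x,y)$.

\emph{Spanning trees.} We use Kirchhoff's matrix--tree theorem in the following form \citep[see][]{C82}. Give each pair $kl$ in a finite set $S\ni1$ a real weight $w_{kl}$, of either sign. Form the matrix indexed by $S\setminus\{1\}$ with off-diagonal entries $-w_{kl}$ and diagonal entries $\sum_{l\in S\setminus\{k\}}w_{kl}$. Its determinant is $\sum_T\prod_{kl\in T}w_{kl}$, the sum running over the spanning trees of $S$. When $|S|=1$ the only tree is empty and both sides equal one.

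\emph{Horseshoe densities.} A centred normal whose scale has density $\pi_0$ has marginal density $h(x)=\int_0^\infty\phi(t)\pi_0(|x|/t)\,dt/t$, with $\phi$ the standard normal density. The horseshoe \citep{CPS10} has $\pi_0(\lambda)=2/\{\pi(1+\lambda^2)\}$. The horseshoe+ \citep{BDPW17} has $\pi_0(\lambda)=4\log\lambda/\{\pi^2(\lambda^2-1)\}$. Both are at most a constant times $(1+|\log\lambda|)/(1+\lambda^2)$, so $h(x)=O(\log^2x)$ as $x\downarrow0$. Dominated convergence gives $h(x)\sim c_hx^{-2}(\log x)^\gamma$ as $x\to\infty$, with $\gamma=0$ for the horseshoe and $\gamma=1$ for the horseshoe+.

\section{Model and global--local prior}\label{sec:model}

\subsection{The likelihood and the outliers}

Throughout, $n\ge3$ and $q\ge2$. The first $m\ge1$ responses are
\[
\yy_i=\yy_i^\circ+a_i\uu_i,\qquad \uu_i\ne\bs0,\qquad \min_i a_i\to\infty .
\]
The vectors $\yy_i^\circ$ and $\uu_i$, the clean responses $\yy_i=\yy_i^\circ$ for $i>m$, and all predictors are fixed. The outliers are \emph{aligned} if $\uu_i=\uu$ and $a_i=a$ for all $i\le m$. With $\ee_i=\yy_i-\B^\top\xx_i$, the likelihood is proportional to
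\[
L_a=|\Om|^{n/2}F,\qquad F=\prod_{i=1}^nf(\nO{\ee_i}).
\]
Here $f(t)=(1+t^2/\nu)^{-(\nu+q)/2}$ for $t_\nu$ errors and $f(t)=\exp(-t^2/2)$ for Gaussian errors.

\subsection{The prior}

The matrix $\B$ has a proper prior $\Pi_{\B}$. Independently of $\B$, and with the local scales integrated out, the precision matrix and its global scale $\rho$ have density
\begin{equation}\label{eq:prior}
\pi(\Om,\rho)\propto g(\rho)\exp(-\theta\tr\Om/2)\prod_{k<l}\frac1\rho h\Bigl(\frac{\omega_{kl}}\rho\Bigr)\,\mathbf 1\{\Om\succ0\},\qquad\theta>0 .
\end{equation}
This is the construction of \citet{LCB19} with exponential diagonal entries. Both \citet{A26} and \citet{AS26} take $h$ to be the horseshoe+ density and $g$ the standard half-Cauchy density. In \citet{A26} the entries of $\B$ are $\beta_{jk}=\tau Z_{jk}$, with $\tau$ standard half-Cauchy and the $Z_{jk}$ horseshoe+, all independent. We call this specification the \emph{joint horseshoe+ prior}. The posterior is denoted by $\Pi_a$ and the posterior mean of $\B$ by $\widehat\B(a)$.

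\section{Theoretical results}\label{sec:theory}

We work under four conditions.
\begin{itemize}[leftmargin=2.6em]
\item[(A1)] \emph{Error law.} The function $f$ is continuous and positive on $[0,\infty)$, and $f(t)\sim c_ft^{-\kappa}(\log t)^{-b}$ as $t\to\infty$, with $\kappa\ge q$ and $b\ge0$. Gaussian errors are also allowed, and we then write $\kappa=\infty$.
\item[(A2)] \emph{Local prior.} The probability density $h$ is symmetric, and is positive, continuous and nonincreasing on $(0,\infty)$. It grows at most as a power of $|\log x|$ at zero, and $h(x)\sim c_hx^{-2}(\log x)^\gamma$ at infinity for some $\gamma\ge0$.
\item[(A3)] \emph{Global prior.} The probability density $g$ is continuous and positive on $(0,\infty)$, and $g(\rho)\sim c_g\rho^{\alpha-1}$ at zero for some $\alpha>0$.
\item[(A4)] \emph{Design and coefficients.} Either (i) the matrix with rows $\xx_{m+1}^\top,\dots,\xx_n^\top$ has rank $p$ after any $m$ of its rows are deleted, and $\Pi_{\B}$ has moments of all orders below one; or (ii) $\Pi_{\B}$ has moments of all orders, and the design is arbitrary.
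\end{itemize}
The $t_\nu$ law has $\kappa=\nu+q$. The other polynomial-tailed mixtures of \citet{AS26} satisfy (A1) by their Lemma~2. The half-Cauchy density has $\alpha=1$. The joint horseshoe+ prior satisfies (A4)(i) when the predictors are in general position and $n\ge2m+p$, and the prior of \citet{AS26} satisfies (A4)(ii). The critical exponent is
\begin{equation}\label{eq:chi}
\chi(s)=\min\{2s+\alpha,\;q+1\},\qquad s=1,\dots,q .
\end{equation}

\subsection{The exact threshold}

\begin{theorem}[Exact threshold]\label{thm:threshold}
Assume \textnormal{(A1)--(A4)} with $\kappa<\infty$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2em]
\item If $\|\uu_i\|_0\ge s$ for all $i\le m$ and $m\kappa<n+\chi(s)$, then $\Pi_a$ converges in total variation to the probability measure proportional to
\begin{equation}\label{eq:limit}
|\Om|^{n/2}\prod_{i\le m}\nO{\uu_i}^{-\kappa}\prod_{i>m}f(\nO{\ee_i})\;\Pi_{\B}(d\B)\,\pi(d\Om,d\rho).
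\end{equation}
Moreover $\widehat\B(a)$ converges to the mean of $\B$ under this limit, which is finite.
\item If the outliers are aligned, $\|\uu\|_0=s$ and $m\kappa\ge n+\chi(s)$, then $\uu^\top\Om\uu\to0$ in posterior probability.
\end{enumerate}
\end{theorem}

The form \eqref{eq:limit} is due to \citet{AS26}; what is new is the exact range in which it holds. In case (a) the outliers are partially rejected, since their lengths are forgotten and their directions are not. Under the half-Cauchy hyperprior, every configuration of $m$ outliers is partially rejected if and only if $m\kappa<n+3$.

The two terms of \eqref{eq:chi} are the prior costs of two ways to make $\nO{\uu}\le\eps$. With $\rho$ of order one, the cost is the volume $\eps^{q+1}$. Alternatively, $\rho$ may shrink to order $\eps$ at cost $\eps^\alpha$, after which small off-diagonal entries cost nothing. To keep the determinant of order $\eps^2$, the support of $\uu$ must then stay connected by large entries. This takes $s-1$ edges at a cost of about $\eps$ each, and matching the diagonal entries to them costs $\eps^{s+1}$. Lemma~\ref{lem:ball} shows that there is no cheaper way. The theorem is proved in Appendix~\ref{app:threshold}.

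\subsection{Collapse of the graph}

\begin{theorem}[Collapse to a spanning tree]\label{thm:tree}
Assume \textnormal{(A1)--(A4)}. Let the outliers be aligned, let $\uu$ have support $S$ of size $s$, and let $m\kappa>n+\chi(s)$, which always holds for Gaussian errors.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2em]
\item If $2s+\alpha<q+1$, then under $\Pi_a$ the variable $a\rho$ converges in law to a positive random variable, and $\Om$ converges in law to
\begin{equation}\label{eq:star}
\Om^*=\sum_{kl\in T}w_{kl}\Bigl(\frac{\bs\iota_k}{u_k}-\frac{\bs\iota_l}{u_l}\Bigr)\Bigl(\frac{\bs\iota_k}{u_k}-\frac{\bs\iota_l}{u_l}\Bigr)^{\!\top}+\sum_{k\notin S}w_k\bs\iota_k\bs\iota_k^\top .
\end{equation}
Here $T$ is a random spanning tree of $S$, every spanning tree has positive probability, and the random weights are almost surely positive. For distinct $k,l\notin S$, also $\Pi_a(\omega_{kl}>0)\to1/2$.
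\item If $2s+\alpha>q+1$, then $1/\rho$ is bounded in posterior probability as $a\to\infty$.
\end{enumerate}
\end{theorem}

In case (a) every partial correlation between two uncontaminated responses tends to zero. Every equal-tailed credible interval for it, of any fixed level, eventually contains zero. Selection by $50\%$ intervals, as in \citet{A26}, therefore removes all these edges, however strongly the clean data support them. For $\alpha=1$ and $q\ge3$, one outlying cell has this effect if $\nu+q>n+3$, and for every $n\ge3$ if the errors are Gaussian. Part (b) shows that the condition on $s$ cannot be weakened, except possibly at equality. The proof, in Appendix~\ref{app:tree}, gives the limit law explicitly.

\subsection{Sensitivity of the posterior mean}

\begin{theorem}[Logarithmic sensitivity]\label{thm:mean}
Take the joint horseshoe+ prior, $m=1$, $\uu=\bs\iota_1$, $q\ge3$, and a design satisfying \textnormal{(A4)(i)}. Let the errors be Gaussian, or $t_\nu$ with $\nu+q>n+3$. Then columns $2,\dots,q$ of $\widehat\B(a)$ stay bounded, and the first column divided by $\log a$ converges to a finite vector $\bs\beta^*$. For every such $n$, $q$ and error law, there is a data set with $p=1$, satisfying \textnormal{(A4)(i)}, for which $\beta^*>0$.
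\end{theorem}

Together with Theorem~\ref{thm:threshold}(a), this places the boundary of the bounded-sensitivity statement of \citet{A26} at $\nu+q=n+3$ when $q\ge3$. It also shows that the claimed linear divergence under Gaussian errors fails in this setting. The factor $\log a$ is the extra logarithm in the tail of the horseshoe+ density. The proof is in Appendix~\ref{app:mean}.

\subsection{A separate outlier component}

In the decoupled model of \citet{AS26}, row $i$ carries a label $z_i\in\{0,1\}$. If $z_i=0$, its error is $t_\nu$ with precision $\Om$, and $\nu$ has a prior on a finite subset of $(0,\infty)$. If $z_i=1$, its error has a fixed density
\[
g_0(\ee)\asymp1/\varphi_0(1+\|\ee\|),\qquad\varphi_0(t)=t^q(1+\log t)^2 .
\]
A label vector has positive prior probability exactly when $\sum_iz_i\le\bar m$, where $\bar m\le n/2$. The labels, $\nu$, $\B$ and $(\Om,\rho)$ are independent a priori. Their Theorem~7 proves rejection when $\bar m+mq<n+2$, and their Proposition~8 proves failure for aligned outliers when $\bar m+mq\ge n+q+1$.

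\begin{theorem}[Exact threshold for the decoupled model]\label{thm:decoupled}
Assume \textnormal{(A2)}, \textnormal{(A3)}, \textnormal{(A4)(ii)}, $m\le\bar m$ and $n-\bar m\ge3$. If $\|\uu_i\|_0\ge s$ for all $i\le m$ and $\bar m+mq<n+\chi(s)$, the posterior probability of $z_1=\dots=z_m=1$ tends to one. If the outliers are aligned, $\|\uu\|_0=s$ and $\bar m+mq\ge n+\chi(s)$, it tends to zero.
\end{theorem}

The proof is in Appendix~\ref{app:decoupled}.

\section{Examples}\label{sec:examples}

Table~\ref{tab} evaluates Theorems~\ref{thm:threshold} and~\ref{thm:tree} for $t_4$ errors and the half-Cauchy hyperprior. The first two rows use the dimensions of the two applications in \citet{A26}. All three rows lie in the gap $n+2\le m(\nu+q)\le n+q+1$. In the last row, an observation that is wrong in all $200$ coordinates is partially rejected, while one that is wrong in a single coordinate removes every edge among the other $199$ responses.

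\begin{table}[h]
\centering
\caption{Limit of the posterior under (A4), for $m$ aligned outliers with $s$ contaminated coordinates. On the boundary, Theorem~\ref{thm:threshold}(b) applies.}\label{tab}
\begin{tabular}{rrrrccc}
\toprule
$n$&$q$&$m$&$m(\nu+q)$&Spanning tree&Boundary&Partial rejection\\
\midrule
776&8&65&780&$s=1$&none&$s\ge2$\\
1257&12&79&1264&$s\le2$&$s=3$&$s\ge4$\\
100&200&1&204&$s\le51$&none&$s\ge52$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The collapse comes from the mass that the hyperprior puts near zero, and it can be removed. As $\alpha$ increases from $0$ to $q-1$, the worst-case threshold $n+\chi(1)$ moves across the whole interval from $n+2$ to $n+q+1$. In the augmentation of \citet{MS16}, take $\rho^2\mid\varpi\sim\mathrm{IG}(1/2,1/\varpi)$ and $\varpi\sim\mathrm{IG}(\alpha/2,1)$. Then
\[
g(\rho)\propto\rho^{\alpha-1}(1+\rho^2)^{-(\alpha+1)/2},
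\]
and both full conditionals remain inverse gamma. Replacing $\alpha=1$ by $\alpha=q$ gives the threshold $n+q+1$ in every direction. By Theorem~\ref{thm:tree}(b), it also keeps $\rho$ away from zero when aligned outliers strictly exceed that threshold. We have not studied its effect on sparse estimation with clean data.

The results are limits for fixed data. They do not say how large $a$ must be, and it may have to be very large when the clean data support many edges. We have not determined the limiting graph when $m\kappa=n+\chi(s)$ or $2s+\alpha=q+1$, nor the behaviour of $\widehat\B(a)$ for one outlying cell when $\nu+q=n+3$. For outliers with different directions, Theorem~\ref{thm:threshold}(a) is sharp in the worst case but need not be sharp for a given configuration. Skewed error laws are not covered.

\appendix
\section*{Appendix: proofs}

Positive constants $c,C$ may change from line to line. They may depend on the fixed data, the prior and a small exponent $\eta>0$, but not on $a_i$, $\eps$, $K$ or the parameters.

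\section{Two lemmas}

\subsection{Prior mass of nearly singular matrices}

Fix $\uu$ with support $S$ of size $s$. After relabelling and multiplying $\uu$ by a constant, we may assume $u_1=1$. Fix real numbers $N>2$ and $c_0\ge0$, and define the finite measure and the events
\[
\mu=|\Om|^{N/2}W^{c_0}\,\pi(d\Om,d\rho),\qquad D_\eps=\{\nO{\uu}\le\eps\}.
\]
Let $H(x)=P(|\sum_{k\in S}u_kZ_k|\le x)$, where the $Z_k$ are independent with density $h$. Convolutions of symmetric unimodal densities are symmetric and unimodal (Wintner's theorem), so $H$ is concave. Hence $H(\lambda x)\le\lambda H(x)$ for $\lambda\ge1$, and $H(x)\ge cx$ for $x\le1$. By (A2), $H(x)\le Cx^{1-\eta}$ for each $\eta\in(0,1)$. If $s\ge2$ then $H(x)\le Cx$, because $h\in L^2$ makes the convolution bounded. Put
\[
\ell(x)=\{\log(\mathrm e+1/x)\}^\gamma,\qquad
\psi_0(\eps)=\eps^{N+2s+\alpha}\ell(\eps)^{s-1},\qquad
\psi_1(\eps)=\eps^{N+s+1}H(\eps)^{q-s}.
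\]

Let $T(\Om)$ be the spanning tree of $S$ that maximises $\prod_{kl\in T}|\omega_{kl}|$; it is unique almost everywhere. The greedy algorithm finds it from the ordering of the $|\omega_{kl}|$ alone. It therefore also maximises the product of any positive nondecreasing function of these numbers. Let $\mathcal G_{\eps,K}$ be the event that
\begin{gather*}
\tr\Om\le K,\qquad \eps/K\le\rho\le K\eps,\\
|\omega_{kl}|\ge1/K\ \text{ for } kl\in T(\Om),\qquad|\omega_{kl}|\le K\eps\ \text{ for all other pairs}.
\end{gather*}

\begin{lemma}[Small-ball estimate]\label{lem:ball}
Assume \textnormal{(A2)} and \textnormal{(A3)}. The following bounds hold for all small $\eps$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2em]
\item For each $\eta>0$, $\mu(D_\eps)\le C\eps^{N+\chi(s)-\eta}$. For some $C_0$,
\[
\mu(D_\eps\cap\{\tr\Om\le C_0\})\ge c\max\{\psi_0(\eps),\psi_1(\eps)\}\ge c\,\eps^{N+\chi(s)}.
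\]
\item If $2s+\alpha<q+1$, then $\mu(D_\eps)\le C\psi_0(\eps)$ and
\[
\lim_{K\to\infty}\limsup_{\eps\to0}\mu(D_\eps\setminus\mathcal G_{\eps,K})/\psi_0(\eps)=0.
\]
\item If $2s+\alpha>q+1$, then $\mu(D_\eps)\le C\psi_1(\eps)$ and
\[
\lim_{K\to\infty}\limsup_{\eps\to0}\mu(D_\eps\cap\{\rho<1/K\})/\psi_1(\eps)=0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} The basis $\uu,\bs\iota_2,\dots,\bs\iota_q$ has determinant one. In it, the quadratic form $\Om$ has matrix
\[
\begin{pmatrix}\sigma&\vv^\top\\ \vv&\bs A\end{pmatrix},\qquad\sigma=\uu^\top\Om\uu,\qquad v_k=(\Om\uu)_k\quad(k\ge2),
\]
where $\bs A$ is $\Om$ without its first row and column. For pairs in $S$ put $w_{kl}=-u_ku_l\omega_{kl}$. Then
\begin{equation}\label{eq:diag}
u_k^2\omega_{kk}=u_k(\Om\uu)_k+\sum_{l\in S\setminus\{k\}}w_{kl},\qquad k\in S .
\end{equation}
We may therefore use as linear coordinates the off-diagonal entries, $\sigma$, the $v_k$ for $k\in S\setminus\{1\}$, and the $\omega_{kk}$ for $k\notin S$. The Jacobian is constant. For $k\notin S$, $v_k=\sum_{l\in S}u_l\omega_{kl}$ is a function of the off-diagonal entries.

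\emph{Step 2: the determinant.} Let $R\ge1$ and $\eps\le1$, and work on $D_\eps\cap\{\tr\Om\le R\}$. Positive definiteness gives $|v_k|\le(\sigma\omega_{kk})^{1/2}\le\eps R$ and $|\omega_{kl}|\le R$. Let $\bs A_S$ be the block of $\bs A$ indexed by $S\setminus\{1\}$. Fischer's inequality gives $|\Om|\le\sigma|\bs A_S|\prod_{k\notin S}\omega_{kk}$.

Multiply row and column $k$ of $\bs A_S$ by $u_k$. By \eqref{eq:diag}, the result is the matrix of the matrix--tree theorem, with weights $w_{kl}$ for $k,l\ne1$ and $w_{1k}+u_kv_k$ on the edges at vertex $1$. Each weight is at most $CR(\eps+|\omega_{kl}|\wedge1)$ in absolute value. Hence
\begin{equation}\label{eq:det}
|\Om|\le CR^{q-1}\eps^2\prod_{kl\in T(\Om)}(\eps+|\omega_{kl}|\wedge1).
\end{equation}

\emph{Step 3: integration.} Given the off-diagonal entries, the other coordinates range over a set of volume at most $CR^{q-1}\eps^{s+1}$. Let $E$ denote expectation when $\rho\sim g$ and, given $\rho$, the off-diagonal entries are independent with density $\rho^{-1}h(\cdot/\rho)$. By \eqref{eq:det}, the measure of $D_\eps\cap\{R-1<\tr\Om\le R,\ T(\Om)=T\}$ is at most
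\begin{equation}\label{eq:shell}
CR^c\mathrm e^{-\theta R/2}\eps^{N+s+1}\,E\Bigl[\prod_{kl\in T}(\eps+|\omega_{kl}|\wedge1)^{N/2}\prod_{k\notin S}\mathbf 1\{|v_k|\le\eps R\}\Bigr].
\end{equation}
Any further restriction on $\rho$ or on the off-diagonal entries can be kept inside this expectation.

The factors in \eqref{eq:shell} involve disjoint sets of entries, so they are independent given $\rho$. Each indicator has conditional mean $H(\eps R/\rho)\le RH(\eps/\rho)$. By (A2), $P(|\omega_{kl}|>t\mid\rho)\le C\rho\ell(\rho)/t$ for $t\le1$. Integrating this against $t^{N/2-1}$, and using $N>2$, gives
\begin{equation}\label{eq:edge}
E\{(\eps+|\omega_{kl}|\wedge\delta)^{N/2}\mid\rho\}\le C\{\eps^{N/2}+\delta^{N/2-1}\rho\ell(\rho)\},\qquad0<\delta\le1 .
\end{equation}
The left side is also bounded by a constant. Summing \eqref{eq:shell} over $T$ and over integers $R\ge1$, we obtain
\begin{equation}\label{eq:master}
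\mu(D_\eps)\le C\eps^{N+s+1}\int_0^\infty\bigl[\eps^{N/2}+\min\{1,\rho\ell(\rho)\}\bigr]^{s-1}H(\eps/\rho)^{q-s}g(\rho)\,d\rho .
\end{equation}

The range $\rho>1$ contributes $O(\psi_1)$. On $\rho\le1$ we have $g(\rho)\le C\rho^{\alpha-1}$. Writing $\rho=\eps r$ and using $\ell(\eps r)\le C\ell(\eps)\ell(r)$ gives $\rho\ell(\rho)\le C\eps\ell(\eps)(1+r)$. So the range $\rho\le1$ contributes at most
\begin{equation}\label{eq:r}
C\psi_0(\eps)\int_0^{1/\eps}r^{\alpha-1}(1+r)^{s-1-(q-s)(1-\eta)}\,dr .
\end{equation}
If $2s+\alpha<q+1$, the integrand is integrable on $(0,\infty)$ for small $\eta$, and $\psi_1=o(\psi_0)$. This is the first claim of (b).

For every $s$, the range $\rho\le\eps$ contributes $O(\psi_0)$. On $\eps<\rho\le1$ use $\eps^{N/2}\le\rho$ and $H(\eps/\rho)\le H(\eps)/\rho$. That range then contributes at most
\[
C\psi_1(\eps)\int_\eps^1\rho^{2s+\alpha-q-2}\ell(\rho)^{s-1}\,d\rho .
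\]
If $2s+\alpha>q+1$, this integrand is integrable at zero and $\psi_0=o(\psi_1)$, which proves both claims of (c). If $2s+\alpha=q+1$, the integral is at most a power of $\log(1/\eps)$. The upper bound in (a) follows in all three cases.

\emph{Step 4: localisation in} (b). We treat each way in which $\mathcal G_{\eps,K}$ can fail. The event $\tr\Om>K$ corresponds to the tail of the convergent sum over $R$. The event $r\notin[1/K,K]$ corresponds to the tails of the integral in \eqref{eq:r}, together with the range $\rho>1$.

If an edge of $T$ has $|\omega_{kl}|<1/K$, apply \eqref{eq:edge} to it with $\delta=1/K$. This multiplies \eqref{eq:r} by at most $C(\eps^{N/2-1}+K^{1-N/2})$.

Finally, suppose that $r\le K'$ and that a pair outside $T$ has $|\omega_{kl}|>K\eps$. Drop the indicators involving the $v_k$ in \eqref{eq:shell}. Conditional independence then bounds the contribution by $C(K')\psi_0(\eps)P(|Z_1|>K/K')$. Let $\eps\to0$, then $K\to\infty$, then $K'\to\infty$.

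\emph{Step 5: lower bounds.} First take
\[
\rho\in[1,2],\qquad \tfrac12\bs I\preceq\bs A\preceq2\bs I,\qquad\sigma\in[\eps^2/2,\eps^2],\qquad\max_{k\ge2}|v_k|\le\eps/(4q).
\]
Then $\Om$ is bounded and positive definite, and $|\Om|=|\bs A|(\sigma-\vv^\top\bs A^{-1}\vv)\ge c\eps^2$. The prior density is bounded below on this set, which has volume of order $\eps^{q+1}$. This gives the lower bound $c\psi_1$ when $s\ge2$. When $s=1$ we have $v_k=\omega_{1k}$. Integrating its prior density exactly gives a factor of at least $cH(\eps)$ for each $k\ge2$, and hence again $c\psi_1$.

Next fix a spanning tree $T$ of $S$ and a small $\delta>0$. Take
\begin{gather*}
\rho\in[\eps,2\eps],\qquad w_{kl}\in[1,2]\ \ (kl\in T),\qquad|\omega_{kl}|\le\delta\eps\ \ (kl\notin T),\\
\sigma\in[\eps^2/2,\eps^2],\qquad|v_k|\le\delta\eps\ \ (k\in S\setminus\{1\}),\qquad\omega_{kk}\in[1,2]\ \ (k\notin S).
\end{gather*}
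Define $\Om^*$ by \eqref{eq:star} with $w_k=\omega_{kk}$, and let $\bs A^*$ be $\Om^*$ without its first row and column. By \eqref{eq:diag}, $\bs A=\bs A^*+O(\eps)$. With $t_1=0$, the quadratic form of $\bs A^*$ in $(t_2,\dots,t_q)$ is
\begin{equation}\label{eq:form}
\sum_{kl\in T}w_{kl}(t_k/u_k-t_l/u_l)^2+\sum_{k\notin S}w_kt_k^2 .
\end{equation}
The $q-1$ linear forms here are linearly independent because $T$ is a spanning tree. Thus $\bs A\succeq c\bs I$ for small $\eps$. Also $\|\vv\|\le C\delta\eps$. For small $\delta$, therefore, $\Om$ is bounded and positive definite with $|\Om|\ge c\eps^2$.

The global scale contributes mass of order $\eps^\alpha$, each tree edge $\eps\ell(\eps)$, and each other pair a constant. The remaining coordinates contribute $\eps^{s+1}$ and the determinant contributes $\eps^N$. The product is $\psi_0(\eps)$.
\end{proof}

We record a consequence. If $\|\uu_i\|_0\ge s$, $t_i\ge0$ and $t=\sum_it_i<N+\chi(s)$, then
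\begin{equation}\label{eq:moment}
\int|\Om|^{N/2}W^{c_0}\prod_i\bigl(1+\nO{\uu_i}^{-1}\bigr)^{t_i}\,d\pi<\infty .
\end{equation}
Indeed, the product is at most $\sum_i(1+\nO{\uu_i}^{-1})^t$. Each term is integrable by the upper bound in Lemma~\ref{lem:ball}(a), since $\chi$ is nondecreasing.

\subsection{An envelope for the likelihood}

For $t\ge1$ let $\varphi(t)=t^\kappa(1+\log t)^b$. This function is increasing, satisfies $\varphi(tt')\le\varphi(t)\varphi(t')$, and gives $f(t)\le C/\varphi(1+t)$ for $t\ge0$. For Gaussian errors the last bound holds with $b=0$ and any finite $\kappa\ge q$. Counting clean rows in order to control $\B$ is a familiar device for one response \citep{GDB20,GH23}.

\begin{lemma}[Envelope]\label{lem:env}
Under \textnormal{(A1)} and \textnormal{(A4)},
\[
F\le CW^cG\prod_{i\le m}\frac1{\varphi(1+a_i\nO{\uu_i})},
\]
where $G=(1+\|\B\Om^{1/2}\|_F)^{-1}$ under \textnormal{(A4)(i)} and $G=(1+\|\B\|_F)^c$ under \textnormal{(A4)(ii)}.
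\end{lemma}

\begin{proof}
Put $V=1+\|\B\Om^{1/2}\|_F$. For $i\le m$, the identity $a_i\uu_i=\ee_i-\yy_i^\circ+\B^\top\xx_i$ gives
\begin{equation}\label{eq:tri}
1+a_i\nO{\uu_i}\le CW^{1/2}V(1+\nO{\ee_i}).
\end{equation}
Hence $f(\nO{\ee_i})\le CW^c\varphi(V)/\varphi(1+a_i\nO{\uu_i})$. Under (A4)(ii), the claim follows because $f$ is bounded and $V\le W^{1/2}(1+\|\B\|_F)$.

Under (A4)(i), let $d$ be the $(m+1)$th largest of the numbers $\nO{\ee_i}$, $i>m$. Delete the $m$ clean rows with the largest values. The other clean rows satisfy $\nO{\B^\top\xx_i}\le d+CW^{1/2}$, and their predictors have rank $p$. There are finitely many possible sets of such rows, so $V\le CW^{1/2}(1+d)$. At least $m+1$ clean rows have $\nO{\ee_i}\ge d$, whence $\prod_{i>m}f(\nO{\ee_i})\le CW^c\varphi(V)^{-m-1}$. Multiply the bounds and use $\varphi(V)\ge V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

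Let $\bar L_a=L_a\prod_{i\le m}\varphi(a_i)$. By (A1), $\bar L_a$ converges pointwise to $c_f^m$ times the integrand in \eqref{eq:limit}. For $t>0$ we have $a_i\le(1+a_it)(1+1/t)$, so
\[
\varphi(a_i)/\varphi(1+a_it)\le\varphi(1+1/t)\le C(1+1/t)^{\kappa+\eta}.
\]
Lemma~\ref{lem:env} now gives
\begin{equation}\label{eq:dom}
\bar L_a\le CW^cG\,|\Om|^{n/2}\prod_{i\le m}\bigl(1+\nO{\uu_i}^{-1}\bigr)^{\kappa+\eta}.
\end{equation}

(a) Choose $\eta\in(0,1)$ with $m(\kappa+\eta)<n-\eta+\chi(s)$. The right side of \eqref{eq:dom} is integrable by \eqref{eq:moment}. Dominated convergence gives convergence in total variation.

For the mean, we show that the bound stays integrable when multiplied by $\|\B\|_F$. This is immediate under (A4)(ii). Under (A4)(i), the smallest eigenvalue of $\Om$ is at least $|\Om|/W^{q-1}$, so
\[
\|\B\|_F\,G\le\|\B\|_F\,G^\eta\le\|\B\|_F^{1-\eta}W^c|\Om|^{-\eta/2}.
\]
Now apply \eqref{eq:moment} with $N=n-\eta>2$.

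(b) By \eqref{eq:dom}, the integral of $\bar L_a$ over $\{\nO{\uu}>\delta\}$ is bounded in $a$ for each $\delta>0$. It suffices to show that its total integral diverges. Restrict $\B$ to a bounded set of positive prior mass, and restrict $\Om$ to $\tr\Om\le C_0$. The clean factors $f(\nO{\ee_i})$ are then bounded below. Fatou's lemma and Lemma~\ref{lem:ball}(a), with $N=n$ and $c_0=0$, give for some $\eps_0>0$
\[
\liminf_{a\to\infty}\int\bar L_a\,d\Pi_{\B}\,d\pi\ge c\int_{\tr\Om\le C_0}\nO{\uu}^{-m\kappa}\,d\mu\ge c\int_0^{\eps_0}\eps^{n+\chi(s)-m\kappa-1}\,d\eps=\infty .
\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

We may assume $u_1=1$, after relabelling, changing the sign of a response and rescaling $a$. Put $\eps=1/a$. For Gaussian errors, fix a finite $\kappa\ge q$ with $m\kappa>n+\chi(s)$. We use Lemma~\ref{lem:ball} with $N=n$ and with $c_0$ equal to the exponent of $W$ in Lemma~\ref{lem:env}. Let $\psi=\psi_0$ in case (a) and $\psi=\psi_1$ in case (b). Write $P_a=L_a\,\Pi_{\B}\otimes\pi$ for the unnormalised posterior.

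\emph{Step 1: total mass.} On $D_\eps\cap\{\tr\Om\le C_0\}$, with $\B$ bounded, all the norms $\nO{\ee_i}$ are bounded. So $P_a$ has mass at least $c\psi(\eps)$.

Since $\mu$ is finite, $\mu(D_t)\le C\psi(t)$ for all $t>0$. Also $\psi(\lambda\eps)\le\lambda^{n+\chi(s)}\psi(\eps)$ for $\lambda\ge1$. By Lemma~\ref{lem:env}, for $K\ge1$,
\begin{equation}\label{eq:dyadic}
P_a(\nO{\uu}>K\eps)\le C\sum_{j\ge0}(2^jK)^{-m\kappa}\psi(2^{j+1}K\eps)\le CK^{n+\chi(s)-m\kappa}\psi(\eps).
\end{equation}
The same lemma bounds $P_a$ by the product of $\mu$ and a fixed finite measure in $\B$. Hence the total mass is of order $\psi(\eps)$. Part (b) follows from \eqref{eq:dyadic} and Lemma~\ref{lem:ball}(c), applied at radius $K\eps$.

\emph{Step 2: rescaling.} In case (a), put $T=T(\Om)$ and
\[
r=a\rho,\qquad\wt\sigma=a^2\sigma,\qquad\wt\vv=a\vv,\qquad\xi_{kl}=a\omega_{kl}\quad(kl\notin T).
\]
Use the coordinates
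\[
\zeta=\bigl(T,\ \B,\ r,\ (\omega_{kl})_{kl\in T},\ (\xi_{kl})_{kl\notin T},\ \wt\sigma,\ (\wt v_k)_{k\in S\setminus\{1\}},\ (\omega_{kk})_{k\notin S}\bigr).
\]
Let $\mathcal K_K$ be the set where all numerical coordinates are at most $K$ in absolute value, and where $r$ and the $|\omega_{kl}|$, $kl\in T$, are at least $1/K$. Step~1, Lemma~\ref{lem:ball}(b) and the inequality $\wt v_k^2\le\wt\sigma\tr\Om$ give
\begin{equation}\label{eq:tight}
\lim_{K\to\infty}\limsup_{a\to\infty}P_a(\zeta\notin\mathcal K_K)/\psi_0(\eps)=0 .
\end{equation}
For large $a$, every point of $\mathcal K_K$ has larger entries on $T$ than off $T$. The constraint $T(\Om)=T$ then holds automatically.

\emph{Step 3: the limit density.} Let $\wt\Om=\bigl(\begin{smallmatrix}\wt\sigma&\wt\vv^\top\\ \wt\vv&\bs A\end{smallmatrix}\bigr)$, where $\wt v_k=\sum_{l\in S}u_l\xi_{kl}$ for $k\notin S$. This matrix is positive definite exactly when $\Om$ is, and $|\Om|=\eps^2|\wt\Om|$. With $\ee_i^\circ=\yy_i^\circ-\B^\top\xx_i$, we have
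\begin{equation}\label{eq:resid}
\nO{\ee_i}=\|\wt\ee_i\|_{\wt\Om},\qquad\wt\ee_i=\bigl(\mathbf 1\{i\le m\}+\eps e_{i1}^\circ,\ \ \ee^\circ_{i,-1}-e^\circ_{i1}\uu_{-1}\bigr).
\end{equation}
By \eqref{eq:diag} and $\sigma=\sum_{k\in S}u_k(\Om\uu)_k$, we have $\Om=\Om^*+O(\eps)$ uniformly on $\mathcal K_K$. Here $\Om^*$ is \eqref{eq:star} with $w_{kl}=-u_ku_l\omega_{kl}$ and $w_k=\omega_{kk}$. So $\wt\Om$ converges uniformly to the matrix $\wt\Om^*$ obtained by replacing $\bs A$ with $\bs A^*$. Likewise $\wt\ee_i$ converges to the vector $\wt\ee_i^*$ obtained by setting $\eps=0$. The function $|\wt\Om|^{n/2}\prod_if(\|\wt\ee_i\|_{\wt\Om})$, extended by zero outside the positive-definite cone, is continuous.

Uniformly on $\mathcal K_K$,
\[
g(\rho)\,d\rho\sim c_g\eps^\alpha r^{\alpha-1}dr,\qquad\rho^{-1}h(\omega_{kl}/\rho)\sim c_h\eps\ell(\eps)\,r\,\omega_{kl}^{-2}\quad(kl\in T).
\]
Each pair outside $T$ contributes exactly $r^{-1}h(\xi_{kl}/r)\,d\xi_{kl}$, which is integrable and free of $a$. Rescaling $\sigma$ and the $v_k$, $k\in S\setminus\{1\}$, contributes $\eps^{s+1}$. Thus $P_a/\psi_0(\eps)$ converges in total variation on each $\mathcal K_K$. For each $T$, the limit has a density with respect to $\Pi_{\B}$ and Lebesgue measure. Up to a constant common to all trees, it is
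\begin{equation}\label{eq:density}
r^{\alpha+s-2}\prod_{kl\in T}\omega_{kl}^{-2}\prod_{kl\notin T}\frac1rh\Bigl(\frac{\xi_{kl}}r\Bigr)\,\mathrm e^{-\theta\tr\Om^*/2}\,|\wt\Om^*|^{n/2}\prod_{i=1}^nf\bigl(\|\wt\ee_i^*\|_{\wt\Om^*}\bigr)\,\mathbf 1\{\wt\Om^*\succ0\}.
\end{equation}
By Step~1 and \eqref{eq:tight}, this limit has finite positive mass. The posterior law of $\zeta$ converges to its normalisation in total variation.

\emph{Step 4: conclusions.} The convergence of $a\rho$ and of $\Om$ follows. Under \eqref{eq:density} we have $\bs A^*\succ0$, so all weights are positive by \eqref{eq:form}. For each $T$, the density is positive when the weights are positive and $\wt\sigma$ is large, so each tree has positive probability. For $k,l\notin S$, the variable $\xi_{kl}$ enters \eqref{eq:density} only through the symmetric factor $h(\xi_{kl}/r)$. Hence $\Pi_a(\omega_{kl}>0)\to1/2$. \hfill$\square$

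\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

We keep the notation of Appendix~\ref{app:tree}, with $m=s=\alpha=1$, $\kappa>n+3$ and $\psi_0(\eps)=\eps^{n+3}$. Let $\wt\B$ be $\B$ with its first column divided by $a$, so that $\B\Om\B^\top=\wt\B\wt\Om\wt\B^\top$. Define
\[
Q_a(\wt\B)=a^{n+3}\int L_a\,d\pi=a^3\int|\wt\Om|^{n/2}F\,d\pi .
\]
Under (A4)(i), the bound in Lemma~\ref{lem:env} is uniform in $\B$. Steps 1--3 of Appendix~\ref{app:tree} therefore apply to this integral. They show that $Q_a(\wt\B_a)\to Q(\wt\B)$ whenever $\wt\B_a\to\wt\B$, and in particular $Q$ is continuous. Up to a positive constant, $Q$ is the integral of \eqref{eq:density} over all variables except $\B$. By \eqref{eq:resid}, the residuals in that integral are
\[
\wt\ee_i^*=\bigl(\mathbf 1\{i=1\},\ \yy^\circ_{i,-1}\bigr)-\wt\B^\top\xx_i .
\]
The normalising constant $\int Q_a(\wt\B)\,d\Pi_{\B}$ tends to some $M\in(0,\infty)$.

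\emph{Step 1: two uniform bounds.} The number $\lambda_0=|\wt\Om|/(1+\tr\wt\Om)^q$ is at most one, and at most the smallest eigenvalue of $\wt\Om$. So $G^{-1}\ge\lambda_0^{1/2}(1+\|\wt\B\|_F)$. Also $1+\tr\wt\Om\le W(1+\wt\sigma)$. For $0<\eta<1/4$, Lemma~\ref{lem:env} and $G\le G^{4\eta}$ give
\begin{equation}\label{eq:F}
F\le CW^c(1+\wt\sigma^{1/2})^{-\kappa+4q\eta}\,|\wt\Om|^{-2\eta}(1+\|\wt\B\|_F)^{-4\eta}.
\end{equation}
Fix $j$, and let a prime denote reversal of the sign of $\beta_{j1}$. Since $f$ is bounded and Lipschitz,
\[
|F-F'|\le C|\beta_{j1}|\omega_{11}^{1/2}=C|\wt\beta_{j1}|\wt\sigma^{1/2}.
\]
Combine this with \eqref{eq:F} through $|F-F'|\le|F-F'|^\eta(F+F')^{1-\eta}$. Lemma~\ref{lem:ball}(b) and the dyadic sum in \eqref{eq:dyadic} show that
\[
a^3\int|\wt\Om|^{N/2}W^c(1+\wt\sigma^{1/2})^{-t}\,d\pi\le C\qquad\text{if }N>2\text{ and }t>N+3 .
\]
In both of our bounds $N=n-O(\eta)$ and $t=\kappa-O(\eta)$, so these conditions hold for small $\eta$. We obtain
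\begin{equation}\label{eq:Q}
Q_a(\wt\B)\le C(1+\|\wt\B\|_F)^{-3\eta},\qquad|Q_a(\wt\B)-Q_a(\wt\B')|\le C|\wt\beta_{j1}|^\eta(1+\|\wt\B\|_F)^{-3\eta}.
\end{equation}
The prior has moments of order $1-3\eta$. The first bound therefore shows that $\widehat\B(a)$ exists and that its columns $2,\dots,q$ stay bounded.

\emph{Step 2: the first column.} Let $\Delta_a(t)$ be the value of $Q_a$ at $\wt\beta_{j1}=t$ minus its value at $\wt\beta_{j1}=-t$. Let $E$ now denote prior expectation over $\tau$ and the entries of $\B$ other than $\beta_{j1}$. Symmetry of $h$ and the substitution $\beta_{j1}=at$ give
\[
\int\beta_{j1}Q_a(\wt\B)\,d\Pi_{\B}=E\int_0^\infty\tau\Bigl(\frac{at}\tau\Bigr)^2h\Bigl(\frac{at}\tau\Bigr)\Delta_a(t)\,\frac{dt}t .
\]
For the horseshoe+, $x^2h(x)\sim c_h\log x$ at infinity and $x^2h(x)\le C\log(\mathrm e+x)$ for all $x>0$. By \eqref{eq:Q}, for $a\ge\mathrm e$ the integrand divided by $\log a$ is bounded in absolute value by
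\[
C\,\tau\log(\mathrm e+1/\tau)(1+|\beta_{j2}|)^{-\eta}\cdot t^{\eta-1}(1+t)^{-2\eta}\log(\mathrm e+t).
\]
This is integrable, because $\tau(1+|\beta_{j2}|)^{-\eta}\le\tau^{1-\eta}|Z_{j2}|^{-\eta}$ and $E|Z_{j2}|^{-\eta}<\infty$. The other entries of the first column of $\wt\B$ tend to zero. Write $\B_-$ for columns $2,\dots,q$ of $\B$. Dominated convergence yields
\begin{equation}\label{eq:betastar}
\frac{\widehat\beta_{j1}(a)}{\log a}\longrightarrow\beta_j^*=\frac{c_h}M\,E\Bigl[\tau\int_0^\infty\{Q(t\bs\iota_j,\B_-)-Q(-t\bs\iota_j,\B_-)\}\frac{dt}t\Bigr].
\end{equation}

\emph{Step 3: an example.} Let $p=1$, $x_1=\delta>0$ and $\yy_1^\circ=\bs0$. Arrange the clean rows in pairs, each with predictors $\delta$ and $-\delta$ and an arbitrary common response. If one row is left over, give it predictor zero. Since $n\ge3$, condition (A4)(i) holds.

Let $Q^{(1)}$ be the function $Q$ for $\delta=1$, so that $Q(\wt\B)=Q^{(1)}(\delta\wt\B)$. For a row $\bs Z$ of $q-1$ independent horseshoe+ variables, put
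\[
J(x)=E\int_0^\infty\{Q^{(1)}(t,x\bs Z)-Q^{(1)}(-t,x\bs Z)\}\frac{dt}t,\qquad x\ge0 .
\]
By \eqref{eq:Q}, $J$ is continuous and $|J(x)|\le C(1\wedge x^{-\eta})$.

At $x=0$, replacing $t$ by $-t$ swaps the residuals within each clean pair and leaves an unpaired row unchanged. It changes the factor of the outlier from $f(|1-t|\wt\sigma^{1/2})$ to the strictly smaller $f((1+t)\wt\sigma^{1/2})$. Hence $J(0)>0$. The measure $dt/t$ is scale invariant, so by \eqref{eq:betastar} the sign of $\beta^*$ is that of
\[
E\{\tau J(\delta\tau)\}=\frac2\pi\int_0^\infty\frac{xJ(x)}{\delta^2+x^2}\,dx .
\]
Choose $x_0>0$ with $J\ge J(0)/2$ on $[0,x_0]$. As $\delta\downarrow0$, the integral over $[0,x_0]$ tends to $+\infty$, while the rest is bounded in absolute value by $C\int_{x_0}^\infty x^{-1-\eta}dx$. Thus $\beta^*>0$ for every sufficiently small fixed $\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:decoupled}}\label{app:decoupled}

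There are finitely many pairs $(\bs z,\nu)$, so it suffices to compare their marginal likelihoods. Put $\Phi_a=\prod_{i\le m}\varphi_0(a_i)^{-1}$. For $i\le m$ we have $a_i\le C(1+\|\ee_i\|)(1+\|\B\|_F)$, and hence
\[
g_0(\ee_i)\le C(1+\|\B\|_F)^c/\varphi_0(a_i).
\]
For bounded $\B$ we also have $g_0(\ee_i)\ge c/\varphi_0(a_i)$. Since $f$ and $g_0$ are bounded, every label vector with $z_1=\dots=z_m=1$ has marginal likelihood of order $\Phi_a$.

Suppose that $\bar m+mq<n+\chi(s)$. Choose $\eta>0$, smaller than every possible value of $\nu$, with $m(q+\eta)<n-\bar m+\chi(s)$. By \eqref{eq:tri}, an outlier with $z_i=0$ satisfies
\[
f(\nO{\ee_i})\le CW^c(1+\|\B\|_F)^c\,(a_i\nO{\uu_i})^{-q-\eta}.
\]
The number of rows with label zero is some $N\ge n-\bar m\ge3$, so \eqref{eq:moment} applies. The marginal likelihood of $\bs z$ is therefore at most
\[
C\,\Phi_a\prod_{i\le m:\,z_i=0}a_i^{-q-\eta}\varphi_0(a_i).
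\]
This is $o(\Phi_a)$ if any outlier has label zero, which proves the first claim.

For the second claim, give label one to $\bar m$ clean rows and to no other row. This is possible because $m\le\bar m\le n/2$. On $D_{1/a}\cap\{\tr\Om\le C_0\}$, with $\B$ bounded, the likelihood is at least $c|\Om|^{(n-\bar m)/2}$. By Lemma~\ref{lem:ball}(a), the marginal likelihood of this label vector is at least $c\,a^{-\{n-\bar m+\chi(s)\}}\ge c\,a^{-mq}$. Since $\Phi_a=a^{-mq}(1+\log a)^{-2m}=o(a^{-mq})$, the claim follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Arashi(2026)]{A26}
Arashi, M. (2026). Robust high-dimensional Bayesian regression with non-Gaussian errors under global--local shrinkage priors. arXiv:2606.09307, version of June 2026.

\bibitem[Arashi and Sadeghkhani(2026)]{AS26}
Arashi, M. and Sadeghkhani, A. (2026). Sparse Bayesian multivariate regression with a decoupled outlier component. arXiv:2606.09307, revised version.

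\bibitem[Bhadra et~al.(2017)]{BDPW17}
Bhadra, A., Datta, J., Polson, N.~G. and Willard, B. (2017). The horseshoe+ estimator of ultra-sparse signals. \emph{Bayesian Analysis} 12, 1105--1131.

\bibitem[Carvalho et~al.(2010)]{CPS10}
Carvalho, C.~M., Polson, N.~G. and Scott, J.~G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

\bibitem[Chaiken(1982)]{C82}
Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM Journal on Algebraic and Discrete Methods} 3, 319--329.

\bibitem[D\"umbgen and Tyler(2005)]{DT05}
D\"umbgen, L. and Tyler, D.~E. (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scandinavian Journal of Statistics} 32, 247--264.

\bibitem[Finegold and Drton(2011)]{FD11}
Finegold, M. and Drton, M. (2011). Robust graphical modeling of gene networks using classical and alternative $t$-distributions. \emph{Annals of Applied Statistics} 5, 1057--1080.

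\bibitem[Gagnon et~al.(2020)]{GDB20}
Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Analysis} 15, 389--414.

\bibitem[Gagnon and Hayashi(2023)]{GH23}
Gagnon, P. and Hayashi, Y. (2023). Theoretical properties of Bayesian Student-$t$ linear regression. arXiv:2204.02299.

\bibitem[Hamura et~al.(2023)]{HIS23}
Hamura, Y., Irie, K. and Sugasawa, S. (2023). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.

\bibitem[Hamura et~al.(2025)]{HIS25}
Hamura, Y., Irie, K. and Sugasawa, S. (2025). Outlier-robust Bayesian multivariate analysis with correlation-intact sandwich mixture. arXiv:2508.18004.

\bibitem[Li et~al.(2019)]{LCB19}
Li, Y., Craig, B.~A. and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. \emph{Journal of Computational and Graphical Statistics} 28, 747--757.

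\bibitem[Makalic and Schmidt(2016)]{MS16}
Makalic, E. and Schmidt, D.~F. (2016). A simple sampler for the horseshoe estimator. \emph{IEEE Signal Processing Letters} 23, 179--182.

\bibitem[Maronna(1976)]{M76}
Maronna, R.~A. (1976). Robust M-estimators of multivariate location and scatter. \emph{Annals of Statistics} 4, 51--67.

\bibitem[Onizuka and Hashimoto(2023)]{OH23}
Onizuka, T. and Hashimoto, S. (2023). Robust Bayesian graphical modeling using $\gamma$-divergence. arXiv:2312.07262.

\end{thebibliography}
\end{document}
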